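\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\def\W{\mathcal{W}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\D{\mathbb{D}}
\def\cH{\mathcal{H}}
\def\cB{\mathcal{B}}
\def\rme{{\rm e}}
\def\eps{\varepsilon}
\def\tc{\theta_{\rm c}}
\newcommand{\An}{{\rm (An)}}
\newcommand{\Dil}{{\rm (Dil)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Tails of Jarzynski weights with constraints]{Tails of the Jarzynski weights for Langevin dynamics with moving constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Free energy differences can be computed by averaging the weights $\rme^{-\beta\W}$ over Langevin trajectories with moving rigid constraints. We study which moments of these weights are finite, for smooth coefficients and compact connected constraint manifolds.
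(i) A scalar Riccati equation, built from the invariant measures of the geodesic flows of these manifolds, gives a sufficient condition. It gives the exact tail exponent in two cases: Anosov geodesic flows with any friction matrix, and dilations (such as the stretching of a bond) with a friction proportional to the mass.
(ii) In any geometry, a finite moment limits the growth of the volume. For a friction proportional to the mass, it forces a symplectic embedding of codisk bundles, and so limits the growth of the length of every free homotopy class.
(iii) For such a friction, of rate $\gamma>0$, and in the two cases of~(i), the infimum of the switching times which allow a finite variance along a given path is $(3+2\sqrt2)\,\gamma^{-1}(L-\frac12\ln2)^+$. Here $L$ is a length of Thurston type in the first case, and the logarithm of the dilation factor in the second.
\end{abstract}

\maketitle

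\section{Introduction and main results}

Nonequilibrium methods express a free energy difference as the average of a weight $\rme^{-\beta\W}$, where $\W$ is the work received by the system while a reaction coordinate is moved~\cite{Jar}. The identity holds at any switching speed. The usual error bars, however, require the weight to have a finite variance, and this is not automatic.

Leli\`evre, Rousset and Stoltz~\cite{LRS} proved such an identity for Langevin dynamics in which the reaction coordinate is imposed by a rigid constraint. One of their motivations was to avoid the large fluctuations caused by stiff springs. Rigid constraints have their own source of fluctuations: the constraining force contains a centrifugal term, quadratic in the momentum. The weight may therefore have a polynomial tail even if the constraint manifolds are compact and the potential is smooth. This does not happen for the overdamped method of~\cite{LRS07}, whose work is then bounded.

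We ask what the exponent of this tail is, and how slowly the constraint must be moved for the variance to be finite. The tail is produced by very fast trajectories, which nearly follow geodesics, and the answers are accordingly geometric.

\subsection{General setting}\label{sec:setting}

The change of variables $q\mapsto(\beta M)^{1/2}q$, $p\mapsto\beta^{1/2}M^{-1/2}p$ reduces the mass matrix to $M={\rm Id}$ and the inverse temperature to $\beta=1$. We use these units throughout. Positions belong to an open subset $\mathcal D$ of $\R^n$, possibly with periodic boundary conditions in some directions. Given a reaction coordinate $\xi:\mathcal D\to\R^m$ and a schedule $z:[0,T]\to\R^m$, set
\[
\Sigma_t=\{q\ |\ \xi(q)=z(t)\},\qquad G=\nabla\xi^T\nabla\xi,\qquad P={\rm Id}-\nabla\xi\,G^{-1}\nabla\xi^T .
\]
The switched dynamics of~\cite{LRS} is
\begin{equation}\label{eq:SCL}
\left\{\begin{aligned}
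dq_t&=p_t\,dt,\\
dp_t&=-\nabla V(q_t)\,dt-(P\gamma P)(q_t)\,p_t\,dt+(P\sigma)(q_t)\,dB_t+\nabla\xi(q_t)\,d\lambda_t,\\
\xi(q_t)&=z(t),
\end{aligned}\right.
\end{equation}
where $B$ is a Brownian motion and $\sigma\sigma^T=2\gamma$. The initial law is the canonical distribution on $\{\xi(q)=z(0),\ \nabla\xi(q)^Tp=\dot z(0)\}$, and the work is
\[
\W=\int_0^T\dot z(t)^T\,d\lambda_t .
\]
The friction matrix $\gamma(q)$ may be degenerate. We call the friction \emph{scalar} if it is a constant multiple of the identity (of the mass matrix, in the original units), and then write $\gamma\geq0$ for this constant.

\medskip\noindent\textbf{Standing assumptions.} The functions $V,\xi,\sigma,z$ are smooth. The set $\{(t,q)\ |\ q\in\Sigma_t\}$ is compact, and $G$ is invertible on it. The manifold $\Sigma_0$ is connected, of dimension $d=n-m\geq1$.
\medskip

By~\cite[Section~5.3]{LRS}, $\E(\rme^{-\W})$ is the ratio of the final and initial partition functions. The corrector which converts this ratio into the standard free energy is bounded here, so it has no effect on integrability. Our object is the critical exponent
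\[
\tc=\sup\big\{\theta\geq1\ \big|\ \E(\rme^{-\theta\W})<\infty\big\}\in[1,\infty].
\]
The mean of $K$ independent weights satisfies the usual central limit theorem if $\tc>2$. If $\tc<2$, the Marcinkiewicz--Zygmund law shows that the best exponent in an almost sure error bound $K^{-s}$ is $s=1-1/\tc$.

\subsection{The tail exponent}

For a unit vector $w$ tangent to $\Sigma_t$ at $q$, define a stretching rate and a damping rate:
\begin{equation}\label{eq:rates}
k_t(q,w)=\dot z(t)^TG^{-1}(q)\,{\rm Hess}_q(\xi)(w,w),\qquad \Gamma_t(q,w)=w^T\gamma(q)w .
\end{equation}
Let $\mathcal M_t$ be the set of invariant probability measures of the geodesic flow on the unit tangent bundle of $\Sigma_t$. Consider the equation
\begin{equation}\label{eq:Ric}
\left\{\begin{aligned}
&\dot a=-2\cH_\theta(t,a),\qquad a(0)=1,\\
&\cH_\theta(t,a)=\max_{\nu\in\mathcal M_t}\int\Big((\theta-a)k_t-a(1-a)\Gamma_t\Big)\,d\nu .
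\end{aligned}\right.
\end{equation}
We call $\theta\geq1$ \emph{admissible} if the solution exists on $[0,T]$ and $a(T)>0$. Two classes of constraints play a special role.
\begin{enumerate}
\item[\An] The geodesic flow of $\Sigma_t$ is Anosov for every $t$. This holds when the curvature is negative; see~\cite{HM} for a mechanical example.
\item[\Dil] The friction is scalar, $q=(q',q'')$, $\xi$ depends only on $q'$, and $\Sigma_t=(r(t)\Sigma')\times\mathcal D''$ with $\dim\Sigma'\geq1$ and $r>0$ smooth. Either $\mathcal D''$ is a point, or it is a flat torus and $r$ is nondecreasing.
\end{enumerate}
The second class contains the stretching of one bond in a periodic box of smoothly interacting particles.

\underline{The first contribution} (Theorem~\ref{th:tail}) is that admissibility always implies $\theta<\tc$, and that the converse holds under \An\ or \Dil. In these two cases $\P(\rme^{-\W}>s)=s^{-\tc+o(1)}$ when $\tc<\infty$, and $\tc$ depends neither on the potential nor on the temperature.

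Work tails have been studied by optimal fluctuation methods for overdamped dynamics~\cite{Eng,NE}, and through generating functions for harmonic traps, including inertia~\cite{KNP}. Riccati equations are familiar for such linear models. Here the dynamics is nonlinear, and~\eqref{eq:Ric} involves a problem of ergodic optimization~\cite{Jen}. The idea that extreme energy changes in a chaotic system are obtained by switching between periodic orbits is due to Gelfreich and Turaev~\cite{GT}; see also~\cite{BG}, and~\cite{Kif} for large deviations in averaging with hyperbolic fast motions. We use this idea in the presence of noise, and match it with an upper bound.

\subsection{Obstructions in arbitrary geometry}

For $\theta>1$, set
\begin{equation}\label{eq:Lambda}
c_\theta=\big(\sqrt\theta-\sqrt{\theta-1}\big)^2,\qquad \Lambda_\theta(s)=\frac12\ln\frac{\theta}{\theta-1}+c_\theta\,s .
\end{equation}
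Deng, Tan, H\"anggi and Gong~\cite{DTHG} showed that, for isolated ergodic Hamiltonian systems, conservation of phase space volume can force an infinite variance for all protocols. For a Sinai billiard, this happens once the area is doubled.

\underline{The second contribution} (Theorem~\ref{th:sympl}) is an obstruction which survives the thermostat and is finer than volume. It needs neither \An\ nor \Dil. For scalar friction, $\E(\rme^{-\theta\W})<\infty$ implies that the unit codisk bundle of $\Sigma_T$ embeds symplectically in that of $\Sigma_0$, dilated by any factor larger than $\exp\Lambda_\theta(\gamma T)$. Consequently
\[
\frac1d\ln\frac{{\rm vol}\,\Sigma_T}{{\rm vol}\,\Sigma_0}\leq\Lambda_\theta(\gamma T),\qquad \ln\frac{\ell_T(\alpha)}{\ell_0(\alpha)}\leq\Lambda_\theta(\gamma T),
\]
where $\ell_t(\alpha)$ is the least length in $\Sigma_t$ of a nontrivial free homotopy class $\alpha$. For $\gamma=0$ and $d=\theta=2$, the first bound has the same threshold as in~\cite{DTHG}. The second applies even when the volume does not change.

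Such embeddings underlie the symplectic Banach--Mazur distance of Ostrover and Polterovich, see~\cite{SZ}. We pass from embeddings to lengths with a theorem of Weber~\cite{Web}, which extends~\cite{BPS}. That symplectic rigidity may limit the energy which can be extracted from a system has been suggested in plasma physics~\cite{Qin}.

\subsection{The minimal switching time}

Suppose that the friction is scalar, and set
\begin{equation}\label{eq:L}
\kappa(t)=\max_{\nu\in\mathcal M_t}\int k_t\,d\nu,\qquad L=\int_0^T\kappa(t)\,dt .
\end{equation}
The number $L$ depends on the oriented path described by $z$, but not on its parametrization. Under \Dil, $L=\ln(r(T)/r(0))$. For a path of hyperbolic surfaces, $L$ is its length for Thurston's asymmetric metric (Remark~\ref{rem:Thurston}).

\underline{The third contribution} (Theorem~\ref{th:time}) is that, under \An\ or \Dil, some schedule of duration $T$ along a given path has $\tc>\theta$ if and only if $L<\Lambda_\theta(\gamma T)$. In particular both constants in~\eqref{eq:Lambda} are optimal. For $\gamma>0$, the threshold for a finite variance is
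\begin{equation}\label{eq:Tstar}
T_*=\frac{3+2\sqrt2}{\gamma}\Big(L-\frac12\ln2\Big)^+ .
\end{equation}
We also show that the solvated dimer of~\cite{LRS} has, in continuous time, weights of infinite variance for two of the three switching times used there.

We do not determine $\tc$ in every geometry, nor whether the moment of order exactly $\tc$ is finite. Time discretizations are not considered.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} rewrites the dynamics on a fixed manifold and describes its high energy regime. The three results are proved in Sections~\ref{sec:tail}, \ref{sec:sympl} and~\ref{sec:time}. A construction from hyperbolic dynamics is postponed to Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

We remove the Lagrange multipliers in Section~\ref{sec:red} and collect some properties of~\eqref{eq:Ric} in Section~\ref{sec:avg}. Section~\ref{sec:tilt} contains the tool used for all lower bounds on the tail. The letter $C$ denotes positive constants which may change.

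\subsection{Reduction to a fixed manifold}\label{sec:red}

Let $S=\Sigma_0$. The flow of the normal field $u_t=\nabla\xi\,G^{-1}\dot z(t)$ gives diffeomorphisms $\iota_t:S\to\Sigma_t$, which we also use to identify homotopy classes. Let $g_t=D\iota_t^TD\iota_t$ be the induced metric, and $|\cdot|_t$ the dual norm. For $(x,\eta)\in T^*S$, set $v=g_t^{-1}\eta$ and
\begin{gather*}
E_t=\tfrac12|\eta|_t^2,\qquad E^\perp_t=\tfrac12|u_t\circ\iota_t|^2,\qquad U_t=V\circ\iota_t-E^\perp_t,\\
\varsigma_t=D\iota_t^T(\sigma\circ\iota_t),\qquad \hat\gamma_t=\tfrac12\varsigma_t\varsigma_t^T .
\end{gather*}
We view $k_t$ and $\Gamma_t$ as functions of $(x,\eta)$, homogeneous of degree zero, by taking $w=D\iota_tv/|\eta|_t$ in~\eqref{eq:rates}. Since $w^TDu_t\,w=k_t$ for unit tangent vectors,
\begin{equation}\label{eq:quad}
2k_tE_t=\tfrac12\dot g_t(v,v)=-\partial_tE_t,\qquad 2\Gamma_tE_t=\hat\gamma_t(v,v).
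\end{equation}
We write $X_t=\{\cdot,E_t\}$ for the Hamiltonian vector field of $E_t$.

\begin{lemma}\label{l:red}
Define $(x_t,\eta_t)$ by $q_t=\iota_t(x_t)$ and $\eta_t=D\iota_t(x_t)^Tp_t$. In canonical coordinates,
\begin{equation}\label{eq:red}
dx=v\,dt,\qquad d\eta=-\partial_x(E_t+U_t)\,dt-\hat\gamma_tv\,dt+\varsigma_t\,dB_t .
\end{equation}
The initial law has a density with respect to $\rme^{-E_0}dx\,d\eta$ which is bounded above and away from zero. Moreover,
\begin{equation}\label{eq:work}
\W=-A+\int_0^T\partial_tU_t(x_t)\,dt+2\Big[E^\perp_t(x_t)\Big]_0^T,\qquad A=\int_0^T2k_tE_t\,dt .
\end{equation}
In particular, $\W+A$ is bounded.
\end{lemma}

\begin{proof}
We have $p=D\iota\,\dot x+\partial_t\iota$, and the two terms are orthogonal. Hence $\dot x=v$ and $\frac12|p|^2=\frac12g(v,v)+E^\perp$. Let $\partial$ be either $\partial_{x_i}$ or $\partial_t$. Differentiating at fixed $v$ gives
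\[
p\cdot\frac{d}{dt}\big(\partial\iota_t(x_t)\big)=\partial\Big(\tfrac12|D\iota\,v+\partial_t\iota|^2\Big)=\tfrac12(\partial g)(v,v)+\partial E^\perp .
\]
For $\partial=\partial_{x_i}$, this and $\eta_i=\partial_{x_i}\iota\cdot p$ give~\eqref{eq:red}. The thermostat is tangential, so $d\W=u\cdot(dp+\nabla V\,dt)$. Since $u\cdot p=2E^\perp$, the case $\partial=\partial_t$ gives~\eqref{eq:work}. Finally, the phase space measure is $dx\,d\eta$, and the initial energy is $E_0+E_0^\perp+V$.
\end{proof}

\subsection{Geodesic averages}\label{sec:avg}

Let $\phi^t_s$ be the Hamiltonian flow of $|\eta|_t$, that is, the unit speed geodesic flow of $g_t$. For a continuous function $f$ of degree zero, let $f^\tau=\tau^{-1}\int_0^\tau f\circ\phi^t_s\,ds$. Then
\begin{equation}\label{eq:erg}
\max_{\nu\in\mathcal M_t}\int f\,d\nu=\inf_{\tau>0}\max f^\tau=\lim_{\tau\to\infty}\max f^\tau .
\end{equation}
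Indeed, $\int f\,d\nu=\int f^\tau d\nu$ for invariant $\nu$, and weak limits of averages along long orbit segments are invariant.

It follows that $\cH_\theta$ is upper semicontinuous in $(t,a)$. It is locally bounded and locally Lipschitz in $(\theta,a)$, uniformly in $t$. Thus~\eqref{eq:Ric} has a unique maximal absolutely continuous solution, and the admissible exponents form an open subset of $[1,\infty)$. This subset contains $\theta=1$, for which $a\equiv1$. Since $\Gamma_t\geq0$,
\begin{equation}\label{eq:Hlow}
\cH_\theta(t,\theta)\geq0,\qquad \cH_\theta(t,a)\geq-C(1+|a|).
\end{equation}
The first inequality shows that $a\leq\theta$. The solution can therefore only blow up to $-\infty$.

\subsection{Tilted dynamics at high energy}\label{sec:tilt}

Fix a Lipschitz function $a:[0,T]\to\R$. The \emph{tilted dynamics} is~\eqref{eq:red} with $-\hat\gamma_tv$ replaced by $(2a(t)-1)\hat\gamma_tv$. Neither dynamics explodes, because the drift of $E_t$ is at most $C(1+E_t)$. The cost of the tilt, together with that of the initial condition, is the path functional
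\[
I=E_0+\int_0^T2a(t)^2\,\Gamma_tE_t\,dt .
\]

We solve the tilted dynamics path by path. Fix a compact set $\cB$ of continuous paths starting at $0$, of Wiener measure at least $1/2$. For $b\in\cB$ and $R\geq1$, let $b^R$ be the piecewise affine interpolation of $b$ with mesh $T/\lceil\sqrt R\rceil$. Uniformly on $\cB$, we have $b-b^R\to0$ and $|\dot b^R|\leq C\sqrt R$. For the tilted dynamics driven by $b$, set
\[
\pi_t=\frac{\eta_t-\varsigma_t(x_t)(b_t-b^R_t)}{R},\qquad y_t=(x_t,\pi_t).
\]
The terms in $db$ cancel, and
\begin{multline*}
R\dot\pi=-\partial_x(E_t+U_t)(x,\eta)+(2a-1)\hat\gamma_tg_t^{-1}\eta\\
+\varsigma_t\dot b^R-(\partial_t\varsigma_t+\dot x\cdot\partial_x\varsigma_t)(b-b^R).
\end{multline*}
As $E_t$ is quadratic in $\eta$, we obtain an ordinary differential equation
\begin{equation}\label{eq:ode}
\dot y=R\,X_t(y)+(2a(t)-1)\,Y_t(y)+Z_t(y),\qquad Y_t=(\hat\gamma_tg_t^{-1}\pi)\cdot\partial_\pi,
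\end{equation}
where $Z_t\to0$ in $C^1$ on compact sets as $R\to\infty$. Here and below, limits and bounds are uniform in $t\in[0,T]$ and $b\in\cB$. On compact sets, \eqref{eq:quad} and $X_tE_t=0$ give
\begin{equation}\label{eq:energy}
\frac{d}{dt}E_t(y_t)=2\big((2a-1)\Gamma_t-k_t\big)E_t(y_t)+o(1).
\end{equation}
For large $R$, the solutions with $\frac12\leq|\pi_0|_0\leq2$ therefore stay in a fixed shell $C^{-1}\leq|\pi_t|_t\leq C$. We write $I(y)$ and $A(y)$ for the functionals $I$ and $A$ evaluated on the rescaled path, so that $R^{-2}(I,A)=(I(y),A(y))+o(1)$.

The next lemma shows that a single solution for each noise path is enough to bound probabilities from below.

\begin{lemma}\label{l:transfer}
Let $Q\subset\R^2$. Suppose that, for all large $R$ and all $b\in\cB$, \eqref{eq:ode} has a solution with $\frac34\leq|\pi_0|_0\leq\frac32$ and $(I(y),A(y))\in Q$. For $\eps>0$, let $\Omega_R$ be the event that $R^{-2}(I,A)$ is within distance $\eps$ of $Q$. Then, for the original dynamics and all large $R$,
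\[
\E\big(\rme^{I}\,\mathbf 1_{\Omega_R}\big)\geq\rme^{-\eps R^2}.
\]
\end{lemma}

\begin{proof}
Let $\mathbb Q$ be the product of the Liouville measure on $\{\frac12\leq|\pi_0|_0\leq2\}$ and the Wiener measure. Under $\mathbb Q$, run the tilted dynamics from $\eta_0=R\pi_0$. The tilt adds the drift $\varsigma_t(a\varsigma_t^Tv)$. With $N=\int_0^Ta\,v^T\varsigma_t\,dB_t$, we have $I=E_0+\frac12\langle N\rangle$. Girsanov's theorem and Lemma~\ref{l:red} give
\[
\E\big(\rme^{I}\mathbf 1_{\Omega_R}\big)\geq C^{-1}\int_{\Omega_R\cap\{B\in\cB\}}\rme^{-N}\,d\mathbb Q .
\]
The vector field in~\eqref{eq:ode} is $CR$-Lipschitz on the shell. For each $b\in\cB$, Gronwall's lemma thus provides a ball of initial conditions of radius $\rme^{-CR}$ on which $\Omega_R$ holds. By Fubini's theorem, the domain of integration has measure at least $\rme^{-CR}$.

On this domain $\langle N\rangle\leq CR^2$. By the exponential martingale inequality, the part where $N>\eps R^2/2$ has measure at most $C\rme^{-\eps^2R^2/C}$, which is negligible. The integral is therefore at least $\rme^{-CR-\eps R^2/2}$.
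\end{proof}

\section{The tail exponent}\label{sec:tail}

This section proves the following result. Part~(i) is obtained from a supermartingale in Section~\ref{sec:upper}, and part~(ii) from Lemma~\ref{l:transfer} in Section~\ref{sec:lower}.

\begin{theorem}[Tail exponent]\label{th:tail}
Under the standing assumptions:
\begin{enumerate}[\rm(i)]
\item Every admissible $\theta$ satisfies $\theta<\tc$. In particular $\tc>1$.
\item If \An\ or \Dil\ holds, the set of admissible exponents is $[1,\tc)$, and
\[
\lim_{s\to\infty}\frac1s\ln\P(\W<-s)=-\tc .
\]
\end{enumerate}
\end{theorem}

\subsection{Finite moments}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{th:tail}(i)]
Admissibility is an open condition, so it suffices to prove $\E(\rme^{\theta A})<\infty$ for admissible $\theta$. Set
\[
f_{t,a}=(\theta-a)k_t-a(1-a)\Gamma_t,\qquad \cH^\tau(t,a)=\max f_{t,a}^\tau .
\]
The functions $\cH^\tau$ are continuous. They are locally bounded and locally Lipschitz in $a$, uniformly in $(t,\tau)$, and converge pointwise to $\cH_\theta$ by~\eqref{eq:erg}. By dominated convergence and Gronwall's lemma, we can choose $\tau$ large and $\eps>0$ small so that the solution of
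\[
\dot a=-2\cH^\tau(t,a)-\eps,\qquad a(0)=1-\eps,
\]
exists on $[0,T]$ and has $a(T)>0$. This solution is $C^1$.

Write $f_t=f_{t,a(t)}$. For $|\eta|_t\geq1$, define
\[
\chi_t=|\eta|_t\int_0^\tau\Big(1-\frac s\tau\Big)f_t\circ\phi^t_s\,ds,
\]
and cut this function off smoothly near the zero section. For $|\eta|_t\geq1$ it is homogeneous of degree one, and integration by parts gives $X_t\chi_t=2E_t(f_t^\tau-f_t)$.

Let $\Phi_t=a(t)E_t+\chi_t$. The generator of~\eqref{eq:red} is
\[
\mathcal L_t=X_t-(\partial_xU_t+\hat\gamma_tv)\cdot\partial_\eta+\hat\gamma_t:\partial_\eta^2 .
\]
Keeping the terms of degree two in $\eta$ and using~\eqref{eq:quad}, we find
\begin{align*}
&\rme^{-\Phi_t}(\partial_t+\mathcal L_t)\rme^{\Phi_t}+2\theta k_tE_t\\
&\quad=\big(\dot a-2ak_t+2(f^\tau_t-f_t)-2a\Gamma_t+2a^2\Gamma_t+2\theta k_t\big)E_t+O(1+|\eta|_t)\\
&\quad=(\dot a+2f_t^\tau)E_t+O(1+|\eta|_t)\ \leq\ -\eps E_t+O(1+|\eta|_t)\ \leq\ C .
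\end{align*}
Hence $\exp\big(\theta\int_0^t2k_sE_s\,ds+\Phi_t-Ct\big)$ is a nonnegative local supermartingale, and $\E(\rme^{\theta A+\Phi_T})\leq\rme^{CT}\E(\rme^{\Phi_0})$. The right-hand side is finite because $a(0)<1$, and $\Phi_T$ is bounded below because $a(T)>0$.
\end{proof}

\subsection{Lower bound on the tail}\label{sec:lower}

We need trajectories which nearly realize the maximum in~\eqref{eq:Ric} at all times.

\begin{proposition}\label{p:steer}
Assume \An\ or \Dil. Let $a\leq\theta$ be Lipschitz, and let $\eps>0$. There are piecewise continuous functions $\bar k,\bar\Gamma$ on $[0,T]$, with $|\bar k|\leq\sup|k|$ and $0\leq\bar\Gamma\leq\sup\Gamma$, such that
\begin{equation}\label{eq:nearmax}
\bar f:=(\theta-a)\bar k-a(1-a)\bar\Gamma\geq\cH_\theta(t,a(t))-\eps,
\end{equation}
and the following holds. For every $\delta>0$, all large $R$ and all $b\in\cB$, some solution of~\eqref{eq:ode} satisfies, for all $t$,
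\begin{equation}\label{eq:follow}
\big||\pi_0|_0-1\big|+\Big|\int_0^t\big(k_s(y_s)-\bar k(s)\big)ds\Big|+\Big|\int_0^t\big(\Gamma_s(y_s)-\bar\Gamma(s)\big)ds\Big|\leq\delta .
\end{equation}
Under \Dil, one has $\kappa=\dot r/r$.
\end{proposition}

\begin{proof}
The case \An\ is treated in Section~\ref{sec:app}. Assume \Dil, and split $E_t=E'_t+E''$ according to the two factors. The field $w_t=u_t-(\dot r/r)(q',0)$ is tangent to $\Sigma_t$. Let $F_t=w_t\cdot D\iota_tv$. Geodesics have normal acceleration, so $X_tF_t=(D\iota_tv)^TDw_t\,(D\iota_tv)$. Therefore
\begin{equation}\label{eq:cob}
k_t=\frac{\dot r}{r}\,\frac{E'_t}{E_t}+X_t\Big(\frac{F_t}{2E_t}\Big).
\end{equation}
The last term has zero mean for every invariant measure, and the set $\{E''=0\}$ is invariant. This gives $\kappa=\dot r/r$. Since $a\leq\theta$, \eqref{eq:nearmax} holds with $\bar k=\dot r/r$ and $\bar\Gamma=\gamma$.

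Take any solution with $|\pi_0|_0=1$ and $E''(y_0)=0$. We have $\frac{d}{dt}E''(y_t)=2\gamma(2a-1)E''(y_t)+o(1)$, hence $E''(y_t)=o(1)$. For a smooth function $\psi_t$ on the shell, $\frac{d}{dt}\psi_t(y_t)=RX_t\psi_t(y_t)+O(1)$. The last term of~\eqref{eq:cob} thus has a time integral $O(1/R)$, and~\eqref{eq:follow} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tail}(ii)]
Suppose that $\theta$ is not admissible. There is then a Lipschitz function $a\leq\theta$ with
\[
a(0)=1,\qquad a(T)\leq0,\qquad \dot a+2\cH_\theta(t,a)\geq0\quad\text{a.e.}
\]
If the solution of~\eqref{eq:Ric} exists on $[0,T]$, it has these properties. Otherwise, follow it until it is very negative, and continue with $\dot a=2C(1+|a|)$, where $C$ is the constant in~\eqref{eq:Hlow}.

Apply Proposition~\ref{p:steer} with this tilt. Define $\bar E$ by $\bar E(0)=\frac12$ and $\frac{d}{dt}\bar E=2((2a-1)\bar\Gamma-\bar k)\bar E$, and set
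\[
\bar A=\int_0^T2\bar k\bar E\,dt,\qquad \bar I=\frac12+\int_0^T2a^2\bar\Gamma\bar E\,dt\geq\frac12 .
\]
Integrating the derivative of $a\bar E$ and using~\eqref{eq:nearmax}, we get
\[
\theta\bar A-\bar I=\int_0^T(\dot a+2\bar f)\bar E\,dt-a(T)\bar E(T)\geq-C\eps,
\]
with $C$ independent of $\eps$. For small $\eps$, this gives $\bar A>0$ and $\bar I/\bar A\leq\theta/(1-2C\eps)$.

By~\eqref{eq:energy}, a solution satisfying~\eqref{eq:follow} has $E_t(y_t)=\bar E(t)+O(\delta)+o(1)$. An integration by parts then gives $(I(y),A(y))=(\bar I,\bar A)+O(\delta)+o(1)$. Lemma~\ref{l:transfer} therefore applies to any ball $Q$ centered at $(\bar I,\bar A)$. For every $\delta'>0$ and all large $R$, it yields
\[
\P\big(A\geq R^2(\bar A-\delta')\big)\geq\rme^{-R^2(\bar I+\delta')} .
\]
Let $\delta'\to0$ and then $\eps\to0$. Since $\W+A$ is bounded,
\[
\liminf_{s\to\infty}\frac1s\ln\P(\W<-s)\geq-\theta .
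\]
Markov's inequality bounds the upper limit by $-\tc$, so $\theta\geq\tc$. Together with~(i), this identifies the admissible set. If $\tc<\infty$, the choice $\theta=\tc$ gives the limit. If $\tc=\infty$, Markov's inequality suffices.
\end{proof}

\section{Symplectic obstructions to finite moments}\label{sec:sympl}

Without \An\ or \Dil, we cannot prescribe the behavior of a trajectory. We can still show that some trajectory loses a large part of its energy, because the contrary would squeeze one codisk bundle into another. Let $\D_t=\{|\eta|_t\leq1\}\subset T^*S$.

\begin{theorem}[Necessary conditions]\label{th:sympl}
Under the standing assumptions, suppose that $\E(\rme^{-\theta\W})<\infty$ for some $\theta>1$.
\begin{enumerate}[\rm(i)]
\item Let $\bar\gamma$ be the maximum of $d^{-1}{\rm Tr}(P\gamma P)$ over the manifolds $\Sigma_t$. Then
\[
\frac1d\ln\frac{{\rm vol}\,\Sigma_T}{{\rm vol}\,\Sigma_0}\leq\Lambda_\theta(\bar\gamma T).
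\]
\item If the friction is scalar and $\Lambda>\Lambda_\theta(\gamma T)$, there is a Hamiltonian diffeomorphism of $T^*S$, compactly supported away from the zero section, which maps $\D_T$ into $\rme^\Lambda\D_0$.
\item If the friction is scalar, every nontrivial free homotopy class $\alpha$ satisfies
\[
\ln\frac{\ell_T(\alpha)}{\ell_0(\alpha)}\leq\Lambda_\theta(\gamma T).
\]
\end{enumerate}
\end{theorem}

Part~(iii) relies on the following result~\cite[Theorem~A]{Web}. Let $\alpha$ be a nontrivial free homotopy class of a closed connected Riemannian manifold, with least length $\ell(\alpha)$. Let $h$ be a smooth Hamiltonian, compactly supported in the open unit codisk bundle, with $h\leq-\ell(\alpha)$ on the zero section. Then $h$ has a $1$-periodic orbit in the class $\alpha$.

\begin{proof}
\emph{Step 1: A tilt whose gain is a boundary term.} Take the constant $a=\theta-\sqrt{\theta(\theta-1)}$. It satisfies $2a-1=c_\theta$ and $a^2=\theta c_\theta$. When~\eqref{eq:energy} is integrated, the terms containing $\Gamma$ cancel in $\theta A-I$:
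\begin{equation}\label{eq:boundary}
\theta A(y)-I(y)=(\theta-1)E_0(y_0)-\theta E_T(y_T)+o(1).
\end{equation}
Fix $0<\mu<\sqrt{(\theta-1)/\theta}$. We claim that there are arbitrarily large $R$, with corresponding $b\in\cB$, for which every solution of~\eqref{eq:ode} satisfies
\begin{equation}\label{eq:squeeze}
|\pi_0|_0=1\quad\Longrightarrow\quad|\pi_T|_T>\mu .
\end{equation}
Otherwise, by~\eqref{eq:boundary}, Lemma~\ref{l:transfer} applies to $Q=\{\theta A-I\geq\delta\}$, where $\delta=(\theta-1-\theta\mu^2)/4>0$. It gives $\E(\rme^{\theta A})\geq\exp\big((\delta-(\theta+2)\eps)R^2\big)$ for all large $R$. For small $\eps$, this contradicts the assumption.

\smallskip
\emph{Step 2: Volume.} Take $R$ large and $b$ satisfying~\eqref{eq:squeeze}, and let $\Psi$ be the time $T$ map of~\eqref{eq:ode}. By~\eqref{eq:energy}, $\Psi$ maps the zero section into $\mu\D_T$. The connected set $\mu\D_T$ thus meets $\Psi(\D_0)$ but not its boundary, so $\mu\D_T\subset\Psi(\D_0)$.

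For smooth $b$, the tilted equation has divergence $c_\theta{\rm Tr}(\hat\gamma_tg_t^{-1})=c_\theta{\rm Tr}(P\gamma P)$ with respect to the Liouville measure. The change of variables $\eta\mapsto\pi$ has constant Jacobian, so~\eqref{eq:ode} has the same divergence. This extends to every $b$ by continuity. Hence $\mu^d\,{\rm vol}\,\Sigma_T\leq\rme^{dc_\theta\bar\gamma T}{\rm vol}\,\Sigma_0$, and (i) follows as $\mu\uparrow\sqrt{(\theta-1)/\theta}$.

\smallskip
\emph{Step 3: The embedding.} The law of the process depends on $\sigma$ only through $\gamma$, so we take $\sigma=\sqrt{2\gamma}\,{\rm Id}$. The columns of $\varsigma_t=\sqrt{2\gamma}\,D\iota_t^T$ are then closed one-forms on $S$. The tilted friction term is $c\eta$, with $c=c_\theta\gamma$. Define, by integration by parts in time,
\[
\omega_t=\int_0^t\rme^{-cs}\big(\varsigma_s\,db_s-\partial_xU_s\,ds\big).
\]
This is a closed one-form on $S$, continuous in $t$ and bounded uniformly on $\cB$. Let $\hat\eta=\rme^{-ct}\eta-\omega_t(x)$. Then
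\[
\dot x=v,\qquad \frac{d\hat\eta_i}{dt}=-\rme^{-ct}\partial_{x_i}E_t(x,\eta)-\sum_jv_j\,\partial_{x_j}(\omega_t)_i .
\]
Since $\partial_{x_j}(\omega_t)_i=\partial_{x_i}(\omega_t)_j$, these are Hamilton's equations for $\rme^{ct}E_t(x,\hat\eta+\omega_t(x))$. The flow of $(x,\hat\eta/R)$ is therefore Hamiltonian too, and $\hat\eta_t/R=\rme^{-ct}\pi_t+O(1/R)$.

Let $0<\mu'<\mu$, and take $R$ large in~\eqref{eq:squeeze}. The orbits of this flow issued from $\partial\D_0$ stay in a compact set disjoint from the zero section, and end outside $\mu'\rme^{-cT}\D_T$. Cut the Hamiltonian off near the zero section and near infinity, without changing these orbits. Then smooth it slightly in time, which preserves the open condition on their endpoints.

The resulting time $T$ map $\hat\Psi$ fixes the zero section. As in Step~2, connectedness gives $\mu'\rme^{-cT}\D_T\subset\hat\Psi(\D_0)$. Conjugating $\hat\Psi^{-1}$ by a dilation of the fibers proves~(ii), since $cT-\ln\mu'$ can be taken arbitrarily close to $\Lambda_\theta(\gamma T)$.

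\smallskip
\emph{Step 4: Lengths.} Let $\Psi$ now be given by~(ii), and suppose that $\rme^\Lambda\ell_0(\alpha)<\ell_T(\alpha)$. Choose a smooth function $F$ with compact support in $[0,1)$, equal to $\rme^\Lambda\ell_0(\alpha)$ near $0$, and with $|F'|<\ell_T(\alpha)$. The orbits of $h=-F(|\eta|_T)$ project to geodesics of $g_T$ of speed $|F'|$. None of them is $1$-periodic in the class $\alpha$.

The same holds for $h\circ\Psi^{-1}$, because $\Psi$ is isotopic to the identity. This Hamiltonian is supported in the interior of $\rme^\Lambda\D_0$, which is the unit codisk bundle of $\rme^{2\Lambda}g_0$. It equals $-\rme^\Lambda\ell_0(\alpha)$ on the zero section. This contradicts Weber's theorem.
\end{proof}

\section{Switching times for a finite variance}\label{sec:time}

The friction is scalar in this section. We optimize the schedule in Section~\ref{sec:opt}, and turn to the dimer model in Section~\ref{sec:dimer}.

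\subsection{Optimal schedules}\label{sec:opt}

Fix a smooth path $\zeta:[0,1]\to\R^m$ satisfying the standing assumptions. A \emph{schedule along $\zeta$} is $z=\zeta\circ s$, where $s:[0,T]\to[0,1]$ is smooth, nondecreasing and onto. Since $\kappa$ is positively homogeneous in $\dot z$, we have $\int_0^t\kappa=\mathsf L(s(t))$ for a continuous function $\mathsf L$ which depends only on $\zeta$. It satisfies $\mathsf L(0)=0$ and $\mathsf L(1)=L$.

\begin{theorem}[Minimal switching time]\label{th:time}
Let the friction be scalar, $\theta>1$ and $T>0$. If $L<\Lambda_\theta(\gamma T)$, some schedule along $\zeta$ of duration $T$ has $\tc>\theta$. Under \An\ or \Dil, the converse holds. In these two cases:
\begin{enumerate}[\rm(i)]
\item If $\gamma>0$, the variance of $\rme^{-\W}$ is infinite for every schedule when $T<T_*$, and finite for some schedule when $T>T_*$, with $T_*$ given by~\eqref{eq:Tstar}.
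\item If $\gamma=0$, every schedule has $\tc=(1-\rme^{-2L})^{-1}$ when $L>0$, and $\tc=\infty$ when $L\leq0$.
\end{enumerate}
\end{theorem}

When $\kappa>0$ and $T$ is close to $T_*>0$, the schedule constructed below for $\theta=2$ has three stages. It stretches quickly by a factor $2^{1/4}$, continues at the constant rate $\kappa=(3-2\sqrt2)\gamma$, and ends with a second quick stretch by nearly $2^{1/4}$.

\begin{proof}
For $a\leq\theta$, we have $\cH_\theta=(\theta-a)\kappa-\gamma a(1-a)$. Set
\[
\rho=\frac12\ln\frac{\theta-a}{\theta-1},\qquad \rho_*=\frac14\ln\frac\theta{\theta-1}.
\]
Equation~\eqref{eq:Ric} becomes
\begin{equation}\label{eq:rho}
\dot\rho=\kappa(t)-\gamma h(\rho),\qquad\rho(0)=0,
\end{equation}
where
\[
h(\rho)=\frac{a(1-a)}{\theta-a}=2\theta-1-2\sqrt{\theta(\theta-1)}\,\cosh\big(2(\rho-\rho_*)\big).
\]
The function $h$ has maximum $c_\theta$ at $\rho_*$, and is nonnegative exactly on $[0,2\rho_*]$. In particular
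\begin{equation}\label{eq:rholow}
\rho(t)\geq\int_0^t\kappa-c_\theta\gamma t,
\end{equation}
so $a$ never reaches $\theta$. The exponent $\theta$ is admissible if and only if $\rho$ exists on $[0,T]$ and $\rho(T)<2\rho_*$. By~\eqref{eq:rholow}, this requires $L<\Lambda_\theta(\gamma T)$. The converse statement follows by Theorem~\ref{th:tail}(ii).

Now suppose that $L<\Lambda_\theta(\gamma T)$. We first allow jumps in $s$, and read~\eqref{eq:rho} as
\begin{equation}\label{eq:int}
\rho(t)=\mathsf L(s(t))-\gamma\int_0^th(\rho).
\end{equation}
Let $l(t)=\min(L^+,\rho_*+c_\theta\gamma t)$. For $0<t<T$, let $s(t)$ be the first point where $\mathsf L=l(t)$, and set $s(0)=0$, $s(T)=1$. This function is nondecreasing. On $(0,T)$, the solution equals $\rho_*$ while $l(t)<L^+$. Afterwards it solves $\dot\rho=-\gamma h(\rho)$ and stays in $[0,\rho_*]$. Thus
\[
\rho(T)\leq\rho_*+L-l(T)<2\rho_* .
\]
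Approximate $s$ almost everywhere by smooth schedules. By dominated convergence and Gronwall's lemma, the integral terms in~\eqref{eq:int} converge uniformly. The exponent $\theta$ is then admissible for some smooth schedule, and Theorem~\ref{th:tail}(i) applies.

For~(i), note that $c_2^{-1}=3+2\sqrt2$. If $T>T_*$, then $L<\Lambda_2(\gamma T)$. If $T<T_*$, then $L>\Lambda_\theta(\gamma T)$ for some $\theta<2$, so $\tc<2$. For~(ii), note that $\rho(T)=L$ when $\gamma=0$.
\end{proof}

Applied to an expanding circle, the theorem shows that $\Lambda_\theta$ cannot be replaced by a smaller function in any part of Theorem~\ref{th:sympl}.

\begin{remark}[Thurston's metric]\label{rem:Thurston}
Under \An, closed geodesics persist when $t$ varies, and their measures are dense in $\mathcal M_t$~\cite{Sig}. By~\eqref{eq:quad} and the first variation formula, the mean of $k_t$ over a closed geodesic is the logarithmic derivative of its length. Hence $\kappa(t)$ is the supremum of these derivatives. For hyperbolic surfaces, this is Thurston's Finsler norm~\cite{Thu}; see~\cite{GKL} for variable curvature. The area is then constant. Nevertheless, for $\gamma=0$, the variance is infinite as soon as the path is longer than $\frac12\ln2$, however slowly it is traversed.
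\end{remark}

\begin{remark}[Admissibility is not always necessary]
Take $\gamma=0$ and a product of two circles of radii $r(t)$ and $1/r(t)$, with $r$ nonconstant and $r(T)=r(0)$. Then $L=\int_0^T|\dot r/r|>0$, so large exponents are not admissible. But the two angular momenta change by bounded amounts. Hence $|\W|\leq C(1+|\eta_0|_0)$ and $\tc=\infty$. Some assumption is therefore needed in Theorem~\ref{th:tail}(ii).
\end{remark}

\subsection{Illustration on the solvated dimer}\label{sec:dimer}

The model of~\cite[Sections~4.4 and~5.6]{LRS} has $100$ particles in a periodic square of side $15$, with unit masses and $\beta=\gamma=1$. Two particles form a dimer. All other pairs interact through a repulsive potential of range $r_0=2^{1/6}$, singular at the origin. The bond length $r(t)$ increases linearly from $r_0-0.4$ to $r_0+4.4$, in a time $T=1$, $10$ or $100$. The singular potential is not covered by our standing assumptions, but the lower bound on the tail extends to it.

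\begin{proposition}
For the continuous time dynamics~\eqref{eq:SCL} of this model, $\rme^{-\W}$ has infinite variance for every nondecreasing schedule with $T\leq9.8$, and for the linear schedule with $T=10$.
\end{proposition}

\begin{proof}
Consider first the dimer without solvent. In relative and center of mass coordinates it satisfies \Dil, with
\[
L=\ln\frac{r_0+4.4}{r_0-0.4}>2.033,\qquad \Lambda_2(9.8)<2.029 .
\]
Hence $\tc<2$ for $T\leq9.8$. For the linear schedule with $T=10$,
\[
\ln\frac{r(4)}{r(0)}>1.29,\qquad \Lambda_2(4)<1.04 .
\]
For $\theta$ slightly smaller than $2$, \eqref{eq:rholow} shows that $\rho$ either blows up or exceeds $2\rho_*$ at time $4$. It cannot come back, since $\kappa\geq0$ and $h\leq0$ above $2\rho_*$. Again $\tc<2$.

Now add the solvent. Fix a position of the center of the dimer, and distinct solvent positions at distance at least $5$ from it. Let $\Omega$ be the event that the center and the solvent particles stay in small disjoint balls around these positions during $[0,T]$. Since $r(T)/2+r_0<4$, the dimer does not interact with the solvent on $\Omega$, whatever its orientation.

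On $\Omega$, the law of the path is thus proportional to that of the system with this interaction removed. In the latter system, the orientation of the dimer is independent of its center and of the solvent, and it determines $\W$. Moreover $\Omega$ has positive probability, by the support theorem. Hence $\E(\rme^{-2\W}\mathbf 1_\Omega)$ is a positive multiple of the second moment for the isolated dimer, which is infinite.
\end{proof}

For $T=100$, one has $\kappa<0.067<c_2$, so $\rho\leq\rho_*$ for $\theta=2$. The variance is then finite for any smooth interaction potential. We have not proved this for the singular one. The event $\Omega$ is extremely rare, and we do not claim that it accounts for the errors observed in~\cite{LRS} at their sample sizes.

\begin{remark}[Removing the tail]
The obstruction can be avoided by changing the dynamics, with an escorting force in the sense of~\cite{VJ}. Let $\Pi_t=P\,Du_t\,P$, and add the force $\Pi_tp$ to~\eqref{eq:SCL}. In~\eqref{eq:red} this adds the vector field $\frac12(\dot g_tv)\cdot\partial_\eta$. It has divergence ${\rm Tr}\,\Pi_t$, and changes $E_t$ at the rate $-\partial_tE_t$. For the new generator,
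\[
(\partial_t-\mathcal L_t^*)\,\rme^{-E_t-U_t}=-(\partial_tU_t-{\rm Tr}\,\Pi_t)\,\rme^{-E_t-U_t}.
\]
The escorted work is therefore~\eqref{eq:work} with $A$ replaced by $\int_0^T{\rm Tr}\,\Pi_t(q_t)\,dt$. It is bounded under the standing assumptions.
\end{remark}

\section{Appendix: Following closed geodesics}\label{sec:app}

We prove Proposition~\ref{p:steer} under \An. We use standard facts on Anosov geodesic flows of closed connected manifolds, see~\cite{FH}. The hyperbolic splitting depends continuously on the metric, with locally uniform constants. Closed orbits persist under perturbation. The flow is transitive, and the weak stable manifold of each closed orbit is dense. Finally, the measures carried by single closed orbits are dense among invariant probability measures~\cite{Sig}.

\begin{proof}[Proof of Proposition~\ref{p:steer} under \An]
\emph{Step 1: Choice of the geodesics.} For each $t_0$, choose a closed geodesic of $g_{t_0}$ on which the mean of $f_{t_0,a(t_0)}$ exceeds $\cH_\theta(t_0,a(t_0))-\eps$. By persistence and upper semicontinuity, its continuation has the same property for $t$ near $t_0$. We can thus divide $[0,T]$ into finitely many intervals, with a continuous family of such geodesics $\mathcal C_t$ on the closure of each. Let $\bar k(t)$ and $\bar\Gamma(t)$ be the means of $k_t$ and $\Gamma_t$ over $\mathcal C_t$. They satisfy~\eqref{eq:nearmax}.

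\smallskip
\emph{Step 2: Unstable disks.} We work in a compact neighborhood of the shell of Section~\ref{sec:tilt}, away from the zero section, with a fixed Riemannian metric on $T^*S$. Let $\psi^t_s$ be the flow of $X_t$. It has an invariant splitting $\mathsf E^{\rm u}\oplus\mathsf E^{\rm cs}$, continuous in $(t,y)$. Here $\mathsf E^{\rm u}$ is the strong unstable bundle, and $\mathsf E^{\rm cs}$ is spanned by the strong stable bundle, $X_t$ and the radial field $\pi\cdot\partial_\pi$. The map $D\psi^t_s$ adds $sX_t$ to the radial field. Hence, for $s\geq0$,
\[
\|(D\psi^t_s|_{\mathsf E^{\rm u}})^{-1}\|\leq C\rme^{-s/C},\qquad\|D\psi^t_s|_{\mathsf E^{\rm cs}}\|\leq C(1+s),
\]
with $C\geq1$. Fix $\tau$ such that the product of these bounds is less than $1/100$ at $s=\tau$.

Let $0<\delta_1\leq\delta$ be small. A \emph{disk at $(t,y)$} is the image under $\exp_y$ of the graph of a $1$-Lipschitz map, vanishing at $0$, from the closed $\delta_1$-ball of $\mathsf E^{\rm u}$ to $\mathsf E^{\rm cs}$. Its \emph{core} is the part above the ball of radius $\delta_1/2$.

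Let $t_j=j\tau/R$, and let $\Psi_j$ be the solution map of~\eqref{eq:ode} from $t_j$ to $t_{j+1}$. In the time variable $s=R(t-t_j)$, the vector field is $X_{t_j}+O(1/R)$ in $C^1$. So $\Psi_j$ is $o(1)$-close to $\psi^{t_j}_\tau$ in $C^1$. For $\delta_1$ small and then $R$ large, we obtain:
\begin{quote}
$(*)$ If $D$ is a disk at $(t_j,y)$ and $y'$ is in its core, then $\Psi_j(D)$ contains a disk at $(t_{j+1},\Psi_j(y'))$.
\end{quote}
This is the usual graph transform. In the chart at $y'$, $D$ contains a $2$-Lipschitz graph of radius $\delta_1/4$. In the charts at $y'$ and $\Psi_j(y')$, the map $\Psi_j$ is arbitrarily $C^1$-close to a block diagonal linear map. That linear map expands $\mathsf E^{\rm u}$, and contracts slopes, by a factor of at least $100$.

\smallskip
\emph{Step 3: A good point in every disk.} The positive dilates of the weak stable manifold of $\mathcal C_t$ form a dense leaf of the foliation tangent to $\mathsf E^{\rm cs}$. For small $\delta_1$, local leaves are $\frac12$-Lipschitz graphs over $\mathsf E^{\rm cs}$. By the contraction principle, a local leaf passing close enough to the center of a disk meets its core. Every core thus contains a point $y'$ such that
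\begin{equation}\label{eq:good}
\Big|\frac1{i\tau}\int_0^{i\tau}(k_t,\Gamma_t)(\psi^t_sy')\,ds-(\bar k,\bar\Gamma)(t)\Big|<\delta
\end{equation}
for some integer $i\geq1$. For fixed $i$, the existence of such a point is an open condition on the pair $(t,D)$. On each closed interval of Step~1, these pairs form a compact set, by the Arzel\`a--Ascoli theorem. We can therefore always take $i\leq i_0$, with $i_0$ independent of $t$, $D$, $R$ and $b$.

\smallskip
\emph{Step 4: Concatenation.} Start with a disk $D_0$ centered at a point with $|\pi|_0=1$. Given $D_j$, choose $y'$ and $i$ as in~\eqref{eq:good}, with $t=t_j$. Applying $(*)$ $i$ times gives disks $D_{j+1},\dots,D_{j+i}$, centered on the solution of~\eqref{eq:ode} through $y'$, each contained in the image of the previous one. Call $[t_j,t_{j+i}]$ a block. Repeat from $D_{j+i}$ until less than $i_0\tau/R$ time remains. All the disks consist of points of solutions issued from $D_0$, so they stay in the shell.

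Any point of the last disk lies on a solution with $y_{t_j}\in D_j$ for all $j$. On each block, this solution stays within $C\delta_1$ of the solution through $y'$, where $C$ depends on $\tau$ but not on $i_0$. The latter solution is $o(1)$-close to the orbit $\psi^{t_j}_sy'$, since $i\leq i_0$. By~\eqref{eq:good}, the mean of $(k_t,\Gamma_t)(y_t)$ over the block is within $C\delta+o(1)$ of $(\bar k,\bar\Gamma)(t_j)$.

The blocks have length $O(1/R)$, and $\bar k,\bar\Gamma$ are piecewise continuous. Summing over the blocks gives~\eqref{eq:follow} with $C\delta$ in place of $\delta$, where $C$ does not depend on $\delta$. Since $\delta$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
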